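\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\Op}{O_{\prec}}
\newcommand{\tor}[1]{|#1|_{\mathbb T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The sample complexity of blind identification of\\ stochastic block models from dynamical observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

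\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the groups of a stochastic block model (SBM) when no edge is observed, and the data are $s$ snapshots, taken at time $T$, of independent runs of a diffusion on the network. For $n$ nodes and mean degree $d$, the guarantee of Schaub, Segarra, and Tsitsiklis requires more than $(n/d^T)^2$ snapshots. Sharp covariance estimates reduce this to $n/d^T$. For fixed $T$, Gaussian initial states, and SBMs with fixed contrast and equal expected degrees, we show that the sample complexity is $1+\min\{d,n/d^T\}$, up to polylogarithmic factors. Above this level almost all nodes can be classified correctly. Below it no estimator beats a trivial guess, whatever its running time. The lower bound follows from an entropic central limit theorem for the trajectories of the diffusion.
\end{abstract}

\section{Introduction}

An unknown network on $n$ nodes is drawn once from a stochastic block model (SBM). Its normalized adjacency matrix $L$ drives the diffusion
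\begin{equation}\label{eq:dyn}
x^{(i)}_{t+1}=Lx^{(i)}_t,\qquad i=1,\dots,s,
\end{equation}
which is run $s$ times from independent, unobserved initial states. Only the snapshots $x_T^{(1)},\dots,x_T^{(s)}$ are recorded. This is the blind identification setting of Schaub, Segarra, and Tsitsiklis~\cite{SST}. We ask how large $s$ must be for the groups to be recoverable by any method.

\subsection{Motivation}
Every snapshot may cost an experiment, so the regime of interest is $s\ll n$. The main recovery theorem of~\cite{SST} bounds the misclassification rate of a spectral algorithm. If the degrees are of order $d$, that bound tends to zero only when
\begin{equation}\label{eq:old}
s\gg n^2\Big(\frac{\ln n}{d}\Big)^{2T}.
\end{equation}
For polylogarithmic degrees and fixed $T$, this is $n^{2-o(1)}$ snapshots. One would like to know how much of this cost is due to the analysis, how much to the algorithm, and how much to the problem itself.

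\subsection{Contributions}
We answer this question, up to polylogarithmic factors, when the time $T$, the number of groups, and the contrast between the groups are fixed.

First, we give an estimator that recovers almost all labels from $s\gg d\ln n$ snapshots when $d^{T+1}\ll n$. The spectral algorithm, analyzed with sharp tools, does so when $s\gg 1+n/d^T$ (Theorem~\ref{thm:upper}).

Second, we prove a matching lower bound, which is our main result (Theorem~\ref{thm:lower}). If the expected degrees are equal and $s\le(\ln n)^{-K}\min\{d,n/d^T\}$, then no estimator does better than placing all nodes in the largest group.

Finally, we show that the lower bound persists when the initial states and all intermediate states are also observed, to any polynomial precision.

\subsection{Related work}
The closest work is~\cite{SST}. Its analysis can be sharpened with the graph concentration bound of Lei and Rinaldo~\cite{LR} and the covariance bound of Koltchinskii and Lounici~\cite{KL}. This gives the sufficient condition $s\gg1+n/d^T$, which we regard as the state of the art and do not claim as new. We know of no earlier lower bound for this model.

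Wai et al.~\cite{Wai} study blind partitioning of a fixed graph under low-rank excitations. Roddenberry et al.~\cite{Rod} prove exact recovery when a new graph is drawn for every sample. Becchetti et al.~\cite{Bec} recover groups from one run of an averaging process, observed at times of order $\ln n$. Lower bounds are known for other indirect observations, such as Ising samples~\cite{BRS,Ye} and aggregated edge counts~\cite{DW}. The order $d\ln n$ is familiar from edge recovery in Gaussian graphical models~\cite{WWR}. Lower bounds for edges, however, say nothing about the partition, whose entropy is only of order $n$.

The term $n/d^T$ has an analogue in the matrix--vector query bounds of Simchowitz, El Alaoui, and Recht~\cite{SER} for spiked Gaussian matrices. Their argument conditions a Gaussian matrix on linear measurements. This is unavailable for a binary matrix, which is determined by its exact product with one known generic vector.

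Our proofs borrow several ideas. Tilting followed by Fourier inversion comes from asymptotic enumeration~\cite{MW,BH}. The use of a small sample of nodes to pin down all others follows~\cite{AKK}. The link between Chebyshev polynomials and non-backtracking walks is classical~\cite{Sod}. Our invertibility lemma adapts the methods of~\cite{CTV,Ver,BR}.

\subsection{Outline}
Section~\ref{sec:prelim} collects notation and known results, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} presents the main results and the ideas behind them. The proofs are in Section~\ref{sec:analysis}, with three auxiliary lemmas proved in the Appendix. Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Networks and notation}
A network has a symmetric adjacency matrix $A\in\{0,1\}^{n\times n}$, with self-loops allowed. Its degrees are $d_i=\sum_jA_{ij}$, and $L=D^{-1/2}AD^{-1/2}$ with $D=\diag(\max\{d_i,1\})$. Thus $\|L\|\le1$. Eigenvalues are ordered by decreasing modulus. We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms, and $\langle M,N\rangle=\sum_{ij}M_{ij}N_{ij}$.

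Throughout, $n$ is large and $\ell=\ln n$. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on $T$ and on the fixed parameters $k,c_0$ below. An event is \emph{very likely} if it has probability $1-O(n^{-20})$.

\subsection{The stochastic block model}
Node $i$ has a label $g_i\in\{1,\dots,k\}$, and group $a$ has $n_a$ nodes. The entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with means $p_{ij}=\Omega_{g_ig_j}$, where $\Omega$ is symmetric.

\begin{definition}[SBMs with fixed contrast]
Fix $k\ge2$ and $c_0\in(0,1)$. The class $\mathcal M_n(d)$ consists of the SBMs with $n_a\ge c_0n$ and $\Omega=(d/n)B$, where $B$ has entries in $[c_0,1/c_0]$ and singular values at least $c_0$. Such a model is \emph{regular} if $\sum_jp_{ij}=d$ for all $i$.
\end{definition}

For example, a planted partition with equal groups, whose two link probabilities have a fixed positive ratio other than $1$, is regular. We always assume $d\ge C_0\ell$ for a large constant $C_0$.

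Let $\cL$ be the normalization of $\E A$ by the expected degrees. Let $\Pi$ be the projector onto the vectors that are constant on each group. Then $\cL$ and $\Pi$ have the same range, and the $k$ nonzero eigenvalues of $\cL$ have modulus at least $c$.

\begin{lemma}\label{lem:conc}
Very likely, $d_i\asymp d$ for all $i$ and $\|L-\cL\|\lesssim d^{-1/2}$. In particular, $|\lambda_k(L)|\ge c$ and $|\lambda_{k+1}(L)|\lesssim d^{-1/2}$.
\end{lemma}

This follows from~\cite{LR}, as shown in the Appendix. The misclassification rate of an estimate $\hat g$ is $q=\min_\pi n^{-1}|\{i:\pi(\hat g_i)\ne g_i\}|$, where $\pi$ ranges over the permutations of the labels.

\begin{lemma}[see {\cite[Lemma 5.3]{LR}}]\label{lem:kmeans}
If $W\in\R^{n\times k}$ has orthonormal columns, then $k$-means on its rows gives $q\lesssim\|(I-WW^\top)\Pi\|^2$.
\end{lemma}

\subsection{Sub-Gaussian random vectors}
We call a centered vector $x$ sub-Gaussian if $\E e^{u\cdot x}\le\exp(\E(u\cdot x)^2/c_0)$ for all $u$.

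\begin{lemma}\label{lem:subg}
Let $u\ge1$. Each of the following holds with probability at least $1-2e^{-u}$.
\begin{enumerate}
\item[(a)] \cite[Theorem 9]{KL} The empirical second moment matrix $\widehat\Sigma$ of $s$ i.i.d.\ sub-Gaussian vectors with covariance $\Sigma$ satisfies $\|\widehat\Sigma-\Sigma\|^2\lesssim(\tr\Sigma+u)/s$, provided that $\|\Sigma\|=1$ and $\tr\Sigma+u\le s$.
\item[(b)] (Hanson--Wright~\cite{RV}) If $x$ has independent sub-Gaussian entries of unit variance, then $|x^\top Mx-\tr M|\lesssim\sqrt u\,\|M\|_F+u\|M\|$ for any fixed $M$.
\end{enumerate}
\end{lemma}

\section{The blind identification problem}\label{sec:problem}

\subsection{Dynamical model}
We consider~\eqref{eq:dyn}, the principal dynamics of~\cite{SST}, with a fixed $T\ge1$. The initial states are i.i.d.\ sub-Gaussian vectors with covariance $I$, independent of the network. Let $X_t=L^tX_0\in\R^{n\times s}$ collect the states at time $t$, and let $\widehat\Sigma=X_TX_T^\top/s$. Given $A$, each snapshot has covariance $L^{2T}$.

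\subsection{Problem description}
\begin{problem}[Partition recovery]
Given $X_T$, estimate $g$ with a small misclassification rate.
\end{problem}

An estimator is \emph{consistent} if $q\to0$ in probability. Placing all nodes in one group gives $q=q_0:=1-\max_an_a/n$ without any data. For lower bounds, $g$ is uniform among the labelings with the given group sizes. Such bounds also hold for the worst labeling.

\section{Partition recovery}\label{sec:main}

\subsection{Main results}
Our first algorithm is that of~\cite{SST}, without centering and row normalization.

\begin{algo}[Spectral recovery]\label{alg1}
Apply $k$-means to the rows of the matrix of the top $k$ eigenvectors of $\widehat\Sigma$.
\end{algo}

The second algorithm uses the other $n-k$ directions. Let $\mathcal C$ be the set of networks $A'$ with all degrees in $[d/C_1,C_1d]$ and $|\lambda_{k+1}(L')|\le C_1/\sqrt d$. We choose $C_1$ so that $A\in\mathcal C$ on the event of Lemma~\ref{lem:conc}. Let $H_\flat(A')$ be the matrix $\sqrt d\,L'$ with its top $k$ eigenvalues set to zero.

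\begin{algo}[Covariance fitting]\label{alg2}
Find $\hat A\in\mathcal C$ minimizing $\|d^T\widehat\Sigma-H_\flat(\hat A)^{2T}\|_F$. Apply $k$-means to the rows of the matrix of the top $k$ eigenvectors of its normalized adjacency matrix $\hat L$.
\end{algo}

\begin{theorem}\label{thm:upper}
Let the network be drawn from an SBM in $\mathcal M_n(d)$.
\begin{enumerate}
\item[(a)] For $u\ge1$, with probability at least $1-2e^{-u}-O(n^{-20})$, Algorithm~\ref{alg1} satisfies
\[q\lesssim\frac1d+\frac{n/d^T+u}{s}.\]
\item[(b)] If the initial states have independent entries, then very likely Algorithm~\ref{alg2} satisfies
\[q\lesssim\frac1d+\Big(\frac{d\ln n}{s}+\frac{d^{T+1}}{n}\Big)^{1/(4T)}.\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:upper}. The next theorem shows that the better of the two algorithms is nearly optimal.

\begin{theorem}\label{thm:lower}
There is a constant $K=K(k,T,c_0)$ with the following property. Consider regular SBMs in $\mathcal M_n(d)$ with standard Gaussian initial states, and suppose that
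\begin{equation}\label{eq:small}
s\le(\ln n)^{-K}\min\{d,\ n/d^T\}.
\end{equation}
Then, for every $\delta>0$, every estimator based on $X_T$ satisfies $\mathbb P(q\le q_0-\delta)\to0$, even if it knows $\Omega$ and the group sizes.

The same holds for estimators that observe all of $X_0,\dots,X_T$ with independent $N(0,n^{-b})$ noise in each entry, for any fixed $b$.
\end{theorem}

The proof occupies Sections~\ref{sec:reduction}--\ref{sec:conclude}.

\begin{corollary}[Sample complexity]\label{cor}
For regular SBMs in $\mathcal M_n(d)$ and Gaussian initial states, the number of snapshots needed for consistency is
\[1+\min\{d,\ n/d^T\},\]
up to polylogarithmic factors in $n$. So is the number needed to beat $q_0$ by a constant.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:lower}. Suppose that $s/\min\{d\ell,1+n/d^T\}\to\infty$. If the minimum is $1+n/d^T$, use Theorem~\ref{thm:upper}(a) with $u=\sqrt s$. Otherwise $d^{T+1}/n\le2/\ell$, and part (b) applies.
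\end{proof}

For $d=n^\alpha$ with $0<\alpha<1/T$, the exponents of $n$ in the number of snapshots compare as follows.
\begin{center}
\begin{tabular}{ccc}
Sufficient in \cite{SST}&Sufficient by \cite{LR,KL}&Necessary and sufficient\\\hline
$2(1-\alpha T)$&$1-\alpha T$&$\min\{\alpha,\,1-\alpha T\}$
\end{tabular}
\end{center}
We add three remarks.
\begin{enumerate}
\item The difficulty is not monotone in the degree. It peaks at $d\approx n^{1/(T+1)}$, and $n^{1/(T+1)+o(1)}$ snapshots suffice at every density.
\item For polylogarithmic degrees, polylogarithmically many snapshots suffice, compared with $n^{2-o(1)}$ in~\eqref{eq:old}.
\item Algorithm~\ref{alg2} is an exhaustive search and uses $d$ and $T$. It establishes the statistical limit, and we do not claim that it is efficient.
\end{enumerate}

\subsection{Algorithm and proof ideas}
The matrix $d^TL^{2T}$ has $k$ eigenvalues of order $d^T$ and $n-k$ bounded ones. The former emerge from the sampling noise when $sd^T\gg n$. The latter carry information about individual edges. There are only $e^{O(nd\ell)}$ candidate networks, so $ns\gg nd\ell$ measurements suffice to fit one. A good fit shares most of its two-step connections with the true network, and hence shares its groups.

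For the lower bound we reveal the degrees and slightly perturbed trajectories. In a Chebyshev basis, the trajectories have nearly uncorrelated entries. We show that, even given $g$, the entropy of these data is within $o(n)$ of the largest value allowed by their variances. Only $o(n)$ is then left for the information about $g$.

The data have dimension of order $ns$, so the entropy must be computed to within $o(1/s)$ per coordinate. We bound their density by a tilted Fourier integral. A covering argument replaces this integral by a log-concave one, which we estimate with the logarithmic Sobolev inequality. This avoids a Taylor expansion of the integrand, whose fourth-order terms would be too large once $s$ exceeds $\sqrt d$.

\section{Theoretical analysis}\label{sec:analysis}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
We condition on a network satisfying Lemma~\ref{lem:conc}. In each part, $W$ is the eigenvector matrix used by the algorithm.

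\begin{proof}[Proof of part (a)]
We have $\tr L^{2T}\lesssim1+n/d^T$, and $\|L^{2T}-\cL^{2T}\|\le2T\|L-\cL\|$ by telescoping. The claim is trivial unless $\tr L^{2T}+u\le s$. In that case Lemma~\ref{lem:subg}(a) gives $\|\widehat\Sigma-\cL^{2T}\|^2\lesssim1/d+(n/d^T+u)/s$. Since $\cL$ has rank $k$,
\[c\|(I-WW^\top)\Pi\|\le\|(I-WW^\top)\cL^{2T}\|\le2\|\widehat\Sigma-\cL^{2T}\|.\]
Now apply Lemma~\ref{lem:kmeans}.
\end{proof}

\begin{proof}[Proof of part (b)]
We may assume that $\zeta:=d\ell/s+d^{T+1}/n\le1$. Write $S=H_\flat(A)^{2T}$, and define $S'$ and $\hat S$ likewise for $A'\in\mathcal C$ and $\hat A$. These matrices have bounded norm. The minimality of $\hat A$ gives
\[\|\hat S-S\|_F^2\le2\langle d^T\widehat\Sigma-S,\hat S-S\rangle.\]
Split $d^{T/2}X_T=X'+X''$ with $X'=H_\flat(A)^TX_0$. By Lemma~\ref{lem:subg}(b), very likely $\|X'\|_F^2\lesssim ns$ and $\|X''\|_F^2\lesssim d^Ts$. Hence $d^T\widehat\Sigma-X'X'^\top/s$ has nuclear norm $O(\sqrt{nd^T})$.

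For fixed $A'$, the quantity $\langle X'X'^\top/s-S,S'-S\rangle$ is a centered quadratic form in $X_0$. Its matrix has Frobenius norm $O(\sqrt{n/s})$ and operator norm $O(1/s)$. Since $\ln|\mathcal C|\lesssim nd\ell$, Lemma~\ref{lem:subg}(b) shows that very likely all these forms are $O(n\sqrt{d\ell/s})$. Therefore $\|\hat S-S\|_F^2\lesssim n\sqrt\zeta$.

If $M,N\succeq0$ have eigenpairs $(\alpha_a,x_a)$ and $(\beta_b,y_b)$, then
\[\|M^t-N^t\|_F^2=\sum_{a,b}(\alpha_a^t-\beta_b^t)^2(x_a\cdot y_b)^2.\]
The inequality $|\alpha-\beta|^T\le|\alpha^T-\beta^T|$ and Jensen's inequality thus give $\|M-N\|_F^2/n\le(\|M^T-N^T\|_F^2/n)^{1/T}$. Apply this to $H_\flat(\hat A)^2$ and $H_\flat(A)^2$, and restore the top $k$ eigenvalues. For $E=\hat L^2-L^2$ we obtain
\[\|E\|_F^2\lesssim\frac n{d^2}\zeta^{1/(2T)}+1\lesssim\frac n{d^2}\zeta^{1/(2T)}.\]

The matrix $E$ has $O(nd^2)$ nonzero entries, so $\sum_{ij}|E_{ij}|\lesssim n\zeta^{1/(4T)}$. Its absolute row sums are bounded. A unit vector $v$ in the range of $\Pi$ has $\|v\|_\infty\lesssim n^{-1/2}$, and so $|Ev|^2\le\|Ev\|_1\|Ev\|_\infty\lesssim\zeta^{1/(4T)}$. Consequently,
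\[|(I-WW^\top)\cL^2v|\le\lambda_{k+1}(\hat L)^2+|Ev|+\|L^2-\cL^2\|\lesssim d^{-1/2}+\zeta^{1/(8T)}.\]
As $\cL^2$ has a bounded inverse on the range of $\Pi$, Lemma~\ref{lem:kmeans} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: Reduction to an entropy bound}\label{sec:reduction}
From now on we assume the hypotheses of Theorem~\ref{thm:lower}, with $s\ge1$. Set
\[m=sT,\qquad\kappa=\frac1d+\frac{d^T}n,\qquad\eta=s\kappa\le2\ell^{-K}.\]
We will use the following consequences without comment:
\[s/d\le\eta,\qquad sd\le sd^T\le\eta n,\qquad\kappa\ge n^{-1/2},\qquad s^2\le\eta^2n.\]
We write $x\prec y$ or $x=\Op(y)$ if $|x|\le\ell^Cy$, where $C$ \emph{does not depend on $K$}. The constant $K$ is chosen last. Thus each quantity below that is $\Op(\eta^c)$ tends to zero.

Let $H=\sqrt d\,L$. Let $P_{-1}=0$, $P_0=1$, and $P_{t+1}(x)=xP_t(x)-P_{t-1}(x)$. These Chebyshev polynomials are orthonormal for the semicircle law $\mu$ on $[-2,2]$. With $\varepsilon=e^{-\ell^3}$ and independent standard Gaussian matrices $Z_t\in\R^{n\times s}$, define
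\begin{equation}\label{eq:V}
V_{-1}=0,\quad V_0=X_0,\quad V_{t+1}=HV_t-V_{t-1}+\varepsilon D^{-1/2}Z_t\quad(0\le t<T).
\end{equation}
Given any $A$, the matrix $V_t$ is $P_t(H)X_0$ plus an independent Gaussian error. The error has i.i.d.\ columns, whose covariance has norm $O(n\varepsilon^2)$. The augmented observation is
\[Y=\big((A_{ii})_i,\ (d_i)_i,\ V_0,\dots,V_T\big).\]

\begin{proposition}\label{prop:info}
The mutual information satisfies $I(g;Y)\prec n\sqrt\eta$.
\end{proposition}

To pass to noiseless snapshots we need a crude invertibility bound, proved in the Appendix.

\begin{lemma}\label{lem:inv}
With probability $1-o(1)$, $\sigma_{\min}(A)\ge e^{-40\ell^2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First consider an estimator based on $Y$. If $g$ were independent of $Y$, the Azuma--Hoeffding inequality for random permutations would give $\mathbb P(q\le q_0-\delta)\le k!\,e^{-c\delta^2n}$. By data processing, the actual probability is at most $(I(g;Y)+\ln2)/(c\delta^2n-\ln k!)$. This tends to zero by Proposition~\ref{prop:info}.

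It remains to simulate the observations from $Y$. Expand $x^t=\sum_{t'\le t}c_{tt'}P_{t'}(x)$ and set $\tilde X_t=d^{-t/2}\sum_{t'}c_{tt'}V_{t'}$. Given $A$, the columns of $\tilde X_T$ are i.i.d.\ centered Gaussian vectors with covariance $L^{2T}+O(n\varepsilon^2)$. On the event of Lemma~\ref{lem:inv}, $L^{2T}\succeq e^{-C\ell^2}I$. The relative entropy between the conditional laws of $\tilde X_T$ and $X_T$ is then at most $e^{C\ell^2}\varepsilon^2\to0$. Thus $(g,\tilde X_T)$ and $(g,X_T)$ are at total variation distance $o(1)$.

For noisy trajectories, add the same type of noise to the $\tilde X_t$. The total variation distance is then at most $n^{b/2}\sum_t\E\|\tilde X_t-X_t\|_F\to0$.
\end{proof}

We now prove Proposition~\ref{prop:info}. Until Section~\ref{sec:conclude}, the labeling $g$ is fixed.

\subsection{Typical networks and trajectories}
Let $\delta_i=d_i/d-1$. The next lemma is proved in the Appendix.

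\begin{lemma}\label{lem:graph}
Very likely, $A$ is \emph{typical}, in the sense that the following hold.
\begin{enumerate}
\item[(G1)] $\tr A\lesssim d$, and for all $i$ and $a$, we have $\delta_i\prec d^{-1/2}$, $\sum_jA_{ij}\delta_j\prec1$, and $\sum_{j:g_j=a}\delta_j\prec\sqrt{n/d}$.
\item[(G2)] $H$ has $k$ eigenvalues of modulus $\asymp\sqrt d$, and the others are $O(1)$.
\item[(G3)] For polynomials $f$ of degree at most $2T$ with bounded coefficients, and all $i,j$,
\[f(H)_{ij}-\mathbf 1\{i=j\}\textstyle\int f\,d\mu\prec\kappa+A_{ij}/\sqrt d.\]
\end{enumerate}
\end{lemma}

Fix a typical $A$, and write $\E_A$ for the conditional expectation. Let $C^{tt'}$ be the cross-covariance of a column of $V_t$ and the same column of $V_{t'}$. It equals $P_t(H)P_{t'}(H)+O(n\varepsilon^2)$. By (G1) and (G3),
\begin{equation}\label{eq:cov}
C^{tt'}_{ij}-\mathbf 1\{i=j,\,t=t'\}\prec\kappa+\frac{A_{ij}}{\sqrt d},\qquad \tr f(H)-n\int f\,d\mu\prec n\kappa.
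\end{equation}
Let $v_{t,i}\in\R^s$ be row $i$ of $V_t$. Put $r_i=\sqrt{d/d_i}$, $R=\diag(r_i)$, and
\[u_i=(1,\,r_iv_{0,i},\dots,r_iv_{T-1,i})\in\R^{m+1},\qquad b_{ij}=\sum_{t<T}(v_{t+1,i}\cdot v_{t,j}+v_{t,i}\cdot v_{t+1,j}).\]
Let $U$ be the matrix with rows $u_i$, and $U_S$ its restriction to the rows in $S$.

Our Fourier variables lie in $\X=(\R/2\pi\mathbb Z)\times\R^m$, with the first coordinate represented in $[-\pi,\pi)$. The subscript $\circ$ deletes the first coordinate or column. Write $\tor{x}=\operatorname{dist}(x,2\pi\mathbb Z)$ and
\[\Psi(\xi)=\frac1n\sum_j\tor{\xi\cdot u_j}^2.\]
Fix an $n^{-2}$-net $\cN$ of $\{\xi\in\X:|\xi|\le2n/\varepsilon\}$ with $\ln|\cN|\prec s$.

\begin{lemma}\label{lem:traj}
Given a typical $A$, the following are very likely.
\begin{enumerate}
\item[(U1)] $\|Z_t\|_F\le n$ and $|v_{t,i}|^2\prec s$ for all $t,i$. For all $i\ne j$, $u_i\cdot u_j\prec\sqrt s$ and $b_{ij}\prec\sqrt s$.
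\item[(U2)] $\|U_S\|^2\prec s+|S|$ for all $S$.
\item[(U3)] $\min\{|\xi|^2,1\}\prec\Psi(\xi)+1/n$ for all $\xi\in\X$ with $|\xi|\le2n/\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:cov}, the means of $u_i\cdot u_j$ and $b_{ij}$ are $\Op(1+s/\sqrt d)$. So (U1) follows from Lemma~\ref{lem:subg}(b).

For (U2), let $Q$ project onto the top $k$ eigenvectors of $H$, and let $t<T$. The matrix $P_t(H)(I-Q)$ has bounded norm. The standard norm bound for Gaussian matrices and a union bound show that, for all $S$, the rows in $S$ of $P_t(H)(I-Q)X_0$ form a matrix of norm $O(\sqrt s+\sqrt{|S|\ell})$. Next, $P_t(H)^2Q\preceq Cd^{-1}H^{2T}$ by (G2), and $(H^{2T})_{ii}\lesssim1$ by (G3). Hence every row of $P_t(H)QX_0$ has squared norm $\Op(s/d)$. The error $V_t-P_t(H)X_0$ has norm at most $1$, and $\|R\|\le2$. This proves (U2).

For (U3), fix $\xi=(\alpha,\xi_\circ)$, with $\xi_\circ=(\xi_{ta})_{t<T,\,a\le s}\ne0$. The Gaussian vector $U\xi$ has covariance at least $RMR$, where
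\[M=\sum_a\Big(\sum_t\xi_{ta}P_t(H)\Big)^2.\]
By~\eqref{eq:cov}, $\tr M=(1+o(1))n|\xi_\circ|^2$. The range of $Q$ contributes $O(d^{T-1})|\xi_\circ|^2=o(n)|\xi_\circ|^2$ to this trace, and each other eigenvalue is $O(|\xi_\circ|^2)$. Thus $M$, and hence $RMR$, has $cn$ eigenvalues above $c|\xi_\circ|^2$.

It follows that $U\xi$ has the law of $y+\sigma Q'z$. Here $\sigma=c\min\{|\xi_\circ|,1\}$, $Q'$ is a projector of rank at least $cn$, and $z$ is standard Gaussian and independent of $y$. For any $x$ and $\tau\le1$ we have $\E\tor{x+\tau z_1}^2\ge c\tau^2$. Given $y$, the distance from $y+\sigma Q'z$ to $2\pi\mathbb Z^n$ therefore has second moment at least $c\sigma^2\tr Q'$. It is also $\sigma$-Lipschitz in $z$. Gaussian concentration gives $\Psi(\xi)\ge c\min\{|\xi_\circ|^2,1\}$ with probability $1-e^{-cn}$.

Take a union bound over $\cN$. By (U2), $\sqrt\Psi$ is $\Op(1)$-Lipschitz. This gives $\min\{|\xi_\circ|,1\}\prec\sqrt{\Psi(\xi)}+n^{-2}$ on the whole ball. It also gives $|\alpha|\le\sqrt{\Psi(\xi)}+\Op(|\xi_\circ|)$. These two bounds prove (U3).
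\end{proof}

\subsection{A Fourier bound for the density}
In this subsection and the next, fix a realization satisfying Lemmas~\ref{lem:graph} and~\ref{lem:traj}. For an $n\times(m+1)$ matrix $\Xi$ with rows $\Xi_i$, write
\[\Xi[ij]=\Xi_i\cdot u_j+\Xi_j\cdot u_i.\]
Then $\langle\Xi,MU\rangle=\sum_{i<j}M_{ij}\Xi[ij]$ for symmetric $M$ with zero diagonal. Our tilt $\Theta$ has rows
\[\Theta_i=\Big(\beta_i,\frac{r_iv_{1,i}}{\sqrt d},\dots,\frac{r_iv_{T,i}}{\sqrt d}\Big),\qquad\beta_i=\ln\frac{d_i}d+\frac{|u_i|^2}{2d}-\Big(r_i^2-\frac12\Big)\frac md.\]
For $i\ne j$, define
\[\theta_{ij}=\Theta[ij]=\beta_i+\beta_j+\frac{r_ir_jb_{ij}}{\sqrt d},\qquad w_{ij}=p_{ij}(1-p_{ij})e^{\theta_{ij}},\qquad\sigma_{ij}^2=\frac{|u_i|^2+|u_j|^2}d.\]
By (G1) and (U1), $\theta_{ij}\prec\sqrt{s/d}$, $w_{ij}\asymp d/n$, and $\sigma_{ij}^2\prec s/d$. The choice of $\beta_i$ gives $\bar w_{ij}:=w_{ij}e^{-\sigma_{ij}^2/2}=\omega_{ij}\rho_{ij}$, where
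\[\omega_{ij}=p_{ij}(1-p_{ij})\frac{d_id_j}{d^2},\qquad\rho_{ij}=\exp\Big(\frac{r_ir_jb_{ij}}{\sqrt d}-(r_i^2+r_j^2-1)\frac md\Big).\]
Finally, set
\[\Phi(\Xi)=\sum_{i<j}w_{ij}(1-\cos\Xi[ij]),\qquad\mathcal I=\int_{\X^n}e^{-\Phi(\Xi)-\varepsilon^2\|\Xi_\circ\|_F^2/2}\,d\Xi.\]
Let $f_g$ be the density of $Y$ given $g$, with respect to counting measure times Lebesgue measure. Let $\phi_\sigma$ be the density of a matrix with i.i.d.\ $N(0,\sigma^2)$ entries.

\begin{lemma}\label{lem:fourier}
We have
\begin{align*}
\ln f_g(Y)\le{}&\ln\phi_1(V_0)+\frac m2\sum_i\ln d_i-n(m+1)\ln2\pi-\sum_{i<j}A_{ij}\theta_{ij}\\
&+\sum_{i<j}p_{ij}(e^{\theta_{ij}}-1)+\ln\mathcal I+\Op(\eta n).
\end{align*}
\end{lemma}

\begin{proof}
Recursion~\eqref{eq:V} reads $D^{1/2}(V_{t+1}+V_{t-1})=ARV_t+\varepsilon Z_t$, where $D$ and $R$ are functions of $Y$. Let $A'$ have the diagonal of $A$ and freshly drawn off-diagonal entries, and let $\E'$ average over these. Bounding the probability of the diagonal by one gives
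\[f_g(Y)\le\phi_1(V_0)\prod_id_i^{m/2}\;\E'\Lambda\big((A'-A)U-\varepsilon[0,Z_0,\dots,Z_{T-1}]\big).\]
Here $\Lambda(y)=\mathbf 1\{y_0=0\}\phi_\varepsilon(y_\circ)$, and $y_0\in\mathbb Z^n$ is the first column of $y$. Fourier inversion on a shifted contour gives
\[\Lambda(y)=(2\pi)^{-n(m+1)}\int_{\X^n}\exp\Big(\langle\Theta+\mathrm i\Xi,y\rangle+\frac{\varepsilon^2}2\langle\Theta_\circ+\mathrm i\Xi_\circ,\Theta_\circ+\mathrm i\Xi_\circ\rangle\Big)d\Xi.\]
Apply $\E'$ and take the modulus inside the integral. By (U1), the terms involving $\varepsilon\Theta_\circ$ add $O(1)$ to the exponent. The pair $i<j$ gives the factor $e^{-A_{ij}\theta}|1+p(e^{\theta+\mathrm i\xi}-1)|$, with $p=p_{ij}$, $\theta=\theta_{ij}$, and $\xi=\Xi[ij]$. Since $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$,
\[\ln|1+p(e^{\theta+\mathrm i\xi}-1)|\le p(e^\theta-1)+\tfrac12p^2(e^\theta-1)^2-p(1-p)e^\theta(1-\cos\xi).\]
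The middle terms sum to $\Op(sd)$, which proves the lemma.
\end{proof}

\subsection{Bounding the Fourier integral}
Let $\Gamma_i=\sum_{j\ne i}\bar w_{ij}u_ju_j^\top-dI$.

\begin{lemma}\label{lem:integral}
We have
\[\ln\mathcal I\le\frac{n(m+1)}2\ln\frac{2\pi e}d-\sum_{i<j}(w_{ij}-\bar w_{ij})+\Op\Big(\eta n+d^{-2}\sum_i\|\Gamma_i\|_F^2\Big).\]
\end{lemma}

Let $\psi$ be the even $C^2$ function that equals $1-\cos x$ on $[-1,1]$ and has $\psi''=\cos1$ elsewhere. Then $\frac12\le\psi''\le1$ and $1-\cos x\le\psi(x)\le x^2/2$. For $\Delta\in\R^{n\times(m+1)}$, put $F_0(\Delta)=\sum_{i<j}w_{ij}\psi(\Delta[ij])$. Let $\gamma=\eta^{1/4}$.

\subsubsection{Reduction to a log-concave integral}
\begin{lemma}\label{lem:cover}
We have $\displaystyle\mathcal I\le e^{-nd\gamma^2/4}+e^{\Op(\eta n)}\int_{\|\Delta\|_F\le n}e^{-F_0(\Delta)}d\Delta$.
\end{lemma}

\begin{proof}
The region where $\Phi+\varepsilon^2\|\Xi_\circ\|_F^2/2>nd\gamma^2$ contributes at most
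\[e^{-nd\gamma^2/2}(2\pi)^n(4\pi/\varepsilon^2)^{nm/2}\le e^{-nd\gamma^2/4},\]
because $d\gamma^2\ge s\eta^{-1/2}$. Consider $\Xi$ outside this region, and let $\Psi_i(\Xi)=n^{-1}\sum_j\tor{\Xi[ij]}^2$. Then $|\Xi_i|\le n/\varepsilon$ for all $i$, and
\begin{equation}\label{eq:total}
\sum_i\Psi_i(\Xi)\lesssim\Phi(\Xi)/d+1\lesssim n\gamma^2.
\end{equation}
The set of \emph{bad} nodes is $\cB=\{i:\Psi_i(\Xi)>\gamma\}$.

\emph{Cells.} Sample $N=\lceil C\gamma^{-4}\ln(n|\cN|)\rceil$ nodes uniformly and independently. By Hoeffding's inequality, with positive probability all the averages $\Psi_i(\Xi)$, $i\le n$, and $\Psi(\xi)$, $\xi\in\cN$, are within $\gamma^2$ of the corresponding sample averages over $j$. By (U1), the latter extends to all $|\xi|\le2n/\varepsilon$ with error $2\gamma^2$. The lexicographically first such sample is the list of \emph{anchors} of $\Xi$.

Put two points in the same \emph{cell} if they have the same anchors, the same bad nodes, and the same nearest net point in every row indexed by an anchor or a bad node. At most $(n|\cN|)^{N+b}$ cells have $|\cB|=b$.

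\emph{Cells are small.} Fix a cell and a point $\Xi^0$ in it. For $\Xi$ in this cell, let $\Delta=\Xi-\Xi^0$, with its first column represented in $[-\pi,\pi)$. If $j$ is an anchor or a bad node, then $|\Delta_j|\le2n^{-2}$. For any $i$ and any anchor $j$, it follows that
\[\tor{\Delta_i\cdot u_j}\le\tor{\Xi[ij]}+\tor{\Xi^0[ij]}+1/n.\]
Averaging the squares over the anchors gives $\Psi(\Delta_i)\lesssim\Psi_i(\Xi)+\Psi_i(\Xi^0)+\gamma^2$. For $i\notin\cB$ the right side is $O(\gamma)$, so (U3) gives $|\Delta_i|^2\prec\Psi_i(\Xi)+\Psi_i(\Xi^0)+\gamma^2$. Together with~\eqref{eq:total}, this yields
\begin{equation}\label{eq:cell}
\max_i|\Delta_i|^2\prec\gamma,\qquad\|\Delta\|_F^2\prec n\gamma^2.
\end{equation}

\emph{A convex minorant.} Let $a_{ij}\in[-\pi,\pi)$ represent $\Xi^0[ij]$. Reset it to $0$ if $|a_{ij}|>1/2$ or if $\{i,j\}$ meets $\cB$. We claim that, throughout the cell,
\begin{equation}\label{eq:minorant}
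\Phi(\Xi)\ge\sum_{i<j}w_{ij}\psi(a_{ij}+\Delta[ij])+cd\gamma|\cB|-\Op(sd).
\end{equation}
There are three kinds of pairs.

The pairs that meet $\cB$ contribute at least $cd\gamma|\cB|$ to $\Phi$. By (U2) and~\eqref{eq:cell}, their contribution to the sum on the right is at most
\[1+C\frac dn\|U_\cB\|^2\|\Delta\|_F^2\prec1+d\gamma^2(s+|\cB|).\]
This is absorbed in~\eqref{eq:minorant} after decreasing $c$.

For any other pair with $|\Delta[ij]|\le1/4$, we have $1-\cos\Xi[ij]\ge\psi(a_{ij}+\Delta[ij])$. Indeed, equality holds if $a_{ij}$ was not reset. If it was reset, then $\tor{\Xi[ij]}\ge1/4\ge|\Delta[ij]|$.

For the remaining pairs, $\psi(a_{ij}+\Delta[ij])\le5\Delta[ij]^2$, and the larger of $|\Delta_i\cdot u_j|$ and $|\Delta_j\cdot u_i|$ exceeds $1/8$. Let $S_i=\{j:|\Delta_i\cdot u_j|>1/8\}$. By (U2) and~\eqref{eq:cell},
\[|S_i|/64\le|U_{S_i}\Delta_i|^2\prec\gamma(s+|S_i|).\]
This forces $|S_i|\le s$ and then $|U_{S_i}\Delta_i|^2\le s$. These pairs therefore contribute at most $C(d/n)\sum_i|U_{S_i}\Delta_i|^2\lesssim sd$ to the sum on the right. This proves~\eqref{eq:minorant}.

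\emph{Summation.} Pr\'ekopa's theorem~\cite{Pre} states that marginals of log-concave functions are log-concave. Hence
\[(a_{ij})\mapsto\int_{\|\Delta\|_F\le n}\exp\Big(-\sum_{i<j}w_{ij}\psi(a_{ij}+\Delta[ij])\Big)d\Delta\]
is log-concave. It is also even, so it is largest at $a=0$. Each cell thus contributes at most $e^{-cd\gamma|\cB|+\Op(sd)}\int_{\|\Delta\|_F\le n}e^{-F_0}$. Finally,
\[\sum_{b\ge0}(n|\cN|)^{N+b}e^{-cd\gamma b}\le e^{\Op(\eta n)},\]
since $\ln(n|\cN|)\prec s$, $d\gamma\ge s\eta^{-3/4}$, and $Ns\prec s^2/\eta\le\eta n$.
\end{proof}

\subsubsection{Comparison with a Gaussian}
\begin{proof}[Proof of Lemma~\ref{lem:integral}]
Applying (U3) to unit vectors gives $\sigma_{\min}(U)^2\ge n\ell^{-C}$. Consider the map $\Delta\mapsto\Delta U^\top+U\Delta^\top=(\Delta[ij])_{ij}$. In singular vector coordinates for $U$, with singular values $\sigma_a$, its entries are $\sigma_b\Delta_{ab}+\sigma_a\Delta_{ba}$ for $a,b\le m+1$, and $\sigma_b\Delta_{ab}$ for $b\le m+1<a$. So its kernel $\cK$ has dimension $m(m+1)/2$, and its nonzero singular values are at least $\sigma_{\min}(U)$.

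Let $P_\cK$ project onto $\cK$, and put $F=F_0+\frac d2\|P_\cK\Delta\|_F^2$. Since $F_0$ is invariant under translations in $\cK$,
\begin{equation}\label{eq:gauge}
\int_{\|\Delta\|_F\le n}e^{-F_0}\le(2n)^{\dim\cK}\int_{\cK^\perp}e^{-F_0}\le e^{\Op(s^2)}\int e^{-F}.
\end{equation}
The diagonal terms missing from $F_0$ satisfy $\sum_i\Delta[ii]^2\prec s\|\Delta\|_F^2$. Together with $\psi''\ge1/2$ and $w_{ij}\asymp d/n$, this gives $\nabla^2F\succeq d\ell^{-C}I$.

The Bakry--\'Emery inequality~\cite{BE} states that if $\nabla^2F\succeq\lambda I$ and $\nu\propto e^{-F}$, then every smooth density $\nu'$ satisfies $\mathrm{KL}(\nu'\|\nu)\le(2\lambda)^{-1}\E_{\nu'}|\nabla\ln(\nu'/\nu)|^2$. Take for $\nu'$ the law of a matrix $\Delta$ with i.i.d.\ $N(0,1/d)$ entries. Writing out the relative entropy, we obtain
\begin{equation}\label{eq:lsi}
\ln\int e^{-F}\le\frac{n(m+1)}2\ln\frac{2\pi e}d-\E_\Delta F+\frac{\ell^C}d\,\E_\Delta\|\nabla F-d\Delta\|_F^2.
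\end{equation}
Since $\Delta[ij]\sim N(0,\sigma_{ij}^2)$ and $\psi\ge1-\cos$, we have $\E_\Delta F\ge\sum_{i<j}(w_{ij}-\bar w_{ij})$.

It remains to bound the last term. The penalty contributes $\E_\Delta\|dP_\cK\Delta\|_F^2=d\dim\cK\lesssim\eta nd$. Row $i$ of $\nabla F_0$ is $\sum_{j\ne i}w_{ij}\psi'(\Delta[ij])u_j$. We may replace $\psi'$ by $\sin$ at a total cost of $o(1)$, because they agree on $[-1,1]$ and $\sigma_{ij}^2\le\ell^{-2}$. Write $\sin\Delta[ij]=e^{-\sigma_{ij}^2/2}\Delta[ij]+\chi_{ij}$. Row $i$ of $\nabla F_0-d\Delta$ then becomes
\[\Gamma_i\Delta_i+\sum_{j\ne i}\bar w_{ij}(\Delta_j\cdot u_i)u_j+\sum_{j\ne i}w_{ij}\chi_{ij}u_j.\]
The first two terms have second moments $\|\Gamma_i\|_F^2/d$ and $\Op(ds^2/n)$.

For the third term, let $z$ be the covariance of $\Delta[ij]$ and $\Delta[il]$. Gaussian characteristic functions give
\[|\E_\Delta\chi_{ij}\chi_{il}|=e^{-(\sigma_{ij}^2+\sigma_{il}^2)/2}|\sinh z-z|\le|z|^3.\]
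Here $z=u_j\cdot u_l/d\prec\sqrt s/d$ if $j\ne l$, and $z\le1$ if $j=l$. So the third term has second moment $\Op(s^2/d+d^2s/n)=\Op(\eta d)$.

The last term of~\eqref{eq:lsi} is therefore $\Op(\eta n+d^{-2}\sum_i\|\Gamma_i\|_F^2)$. Combine this with~\eqref{eq:gauge} and Lemma~\ref{lem:cover}. The summand $e^{-nd\gamma^2/4}$ is absorbed, because the two main terms in Lemma~\ref{lem:integral} are $\Op(ns)$.
\end{proof}

\subsection{Averaging over the trajectories}
\begin{lemma}\label{lem:moments}
For typical $A$, we have $\E_A\rho_{ij}^4\lesssim1$, and
\begin{align}
\E_A\sum_{i<j}p_{ij}\Big(\frac{d_id_j}{d^2}\rho_{ij}-1\Big)&\prec n\sqrt\eta,\label{eq:m1}\\
\E_A\sum_i\|\Gamma_i\|_F^2&\prec\eta nd^2,\label{eq:m2}\\
\E_A\sum_{i<j}A_{ij}\theta_{ij}&=mn+\frac n2+\frac d2\sum_i\delta_i^2+\Op(n\sqrt\eta).\label{eq:m3}
\end{align}
\end{lemma}

\begin{proof}
Fix distinct nodes $i,j,l$. For one sample, let $x\in\R^{3(T+1)}$ list the entries of $V_0,\dots,V_T$ at these nodes. Write its covariance as $I+E$, and put $y=\|E\|$. By~\eqref{eq:cov}, $y\prec\kappa+d^{-1/2}$. Moreover, $y\prec\kappa$ unless the triple contains an edge or a loop, which happens for a fraction $O(d/n)$ of the triples. Thus the average of $y^2$ over all triples is $\Op(\kappa^2)$, and
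\begin{equation}\label{eq:avg}
z_{ijl}:=s/d+sy+s^2y^2\quad\text{has average }\Op(\eta).
\end{equation}

Let $J$ be the adjacency matrix of the path on $\{0,\dots,T\}$. Let $M_{ij}$ have blocks $(i,j)$ and $(j,i)$ equal to $r_ir_jJ/\sqrt d$, and all other blocks zero. Then $r_ir_jb_{ij}/\sqrt d$ is the sum of $\frac12x^\top M_{ij}x$ over the samples. Its mean is $\lambda_{ij}=\frac s2\tr(M_{ij}E)$, and $|\lambda_{ij}|\lesssim sy/\sqrt d\prec\eta$.

Let $M$ be $M_{ij}$, $4M_{ij}$, or $M_{ij}+M_{il}$. Then $\|M\|\lesssim d^{-1/2}$ and $\tr M=\tr M^3=0$, so
\[\ln\E_Ae^{x^\top Mx/2}=-\tfrac12\ln\det(I-M(I+E))=\tfrac12\tr ME+\tfrac14\tr M^2+O(y/d+d^{-2}).\]
We have $\tr M_{ij}M_{il}=0$ and
\[\frac s4\tr M_{ij}^2=r_i^2r_j^2\frac md=(r_i^2+r_j^2-1)\frac md+\Op(s/d^2).\]
Multiplying the expansion by $s$ and exponentiating gives $\E_A\rho_{ij}^4\lesssim1$ and
\begin{equation}\label{eq:rho}
\E_A\rho_{ij}=1+\lambda_{ij}+\Op(z_{ijl}/d),\qquad\E_A\rho_{ij}\rho_{il}=1+\lambda_{ij}+\lambda_{il}+\Op(z_{ijl}/d).
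\end{equation}

\emph{Proof of~\eqref{eq:m1}.} Insert the first formula of~\eqref{eq:rho}, averaged over $l$. By~\eqref{eq:avg}, the errors sum to $\Op(\eta n)$. By (G1),
\[\sum_{i<j}p_{ij}\Big(\frac{d_id_j}{d^2}-1\Big)=\sum_{i<j}p_{ij}(\delta_i+\delta_j+\delta_i\delta_j)\prec\sqrt{nd}\le n\sqrt\eta.\]
Let $G$ have zero diagonal and off-diagonal entries $p_{ij}r_ir_jd_id_j/d^2$. It is a rank-$k$ matrix with entries $O(d/n)$, minus its diagonal, so its nuclear norm is $O(d)$. For $t<T$ we have $\|C^{t+1,t}\|\lesssim d^{T-1/2}$. Therefore
\[\Big|\sum_{i<j}p_{ij}\frac{d_id_j}{d^2}\lambda_{ij}\Big|=\frac s{\sqrt d}\Big|\sum_{t<T}\langle G,C^{t+1,t}\rangle\Big|\lesssim sd^T\le\eta n.\]

\emph{Proof of~\eqref{eq:m2}.} With all sums over $j\ne i$, write
\[\Gamma_i=\Big(\sum_j\omega_{ij}-d\Big)I+\sum_j\omega_{ij}(\rho_{ij}-1)I+\sum_j\omega_{ij}\rho_{ij}(u_ju_j^\top-I).\]
We bound the expected squared norm of each part, summed over $i$. By regularity and (G1), $\sum_j\omega_{ij}-d\prec\sqrt d+d^2/n$. So the first part contributes $\Op(\eta nd^2)$.

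Expand the other two squared norms as sums over $j$ and $l$. By the Cauchy--Schwarz inequality, the terms with $j=l$ contribute $O(d^2s^2)=O(\eta nd^2)$. For $j\ne l$, \eqref{eq:rho} gives $\E_A(\rho_{ij}-1)(\rho_{il}-1)\prec z_{ijl}/d$. These terms of the second part thus contribute $\Op(s\eta nd)$.

For the third part, tilt the law of the samples by $\rho_{ij}\rho_{il}$, which has mean $O(1)$. The samples remain i.i.d.\ centered Gaussian, now with covariance
\[((I+E)^{-1}-M)^{-1}=I+M+O(y+1/d),\qquad M=M_{ij}+M_{il}.\]
The blocks $(j,j)$, $(l,l)$, and $(j,l)$ of $M$ vanish. Let $K_{jj},K_{ll},K_{jl}$ be the $T\times T$ covariance blocks, under the tilt, of the entries of $u_{j\circ}$ and $u_{l\circ}$ belonging to one sample. Then $\|K_{jj}-I\|$ and $\|K_{ll}-I\|$ are $\Op(y+d^{-1/2})$, and $\|K_{jl}\|\lesssim y+1/d$. By Wick's formula, the tilted mean of $\langle u_ju_j^\top-I,u_lu_l^\top-I\rangle$ is
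\[2s\tr K_{jl}+s\langle K_{jj}-I,K_{ll}-I\rangle+s^2(\tr K_{jl})^2+s\tr(K_{jl}^2)\prec z_{ijl}.\]
By~\eqref{eq:avg}, these terms contribute $\Op(\eta nd^2)$.

\emph{Proof of~\eqref{eq:m3}.} We have
\[\sum_{i<j}A_{ij}\theta_{ij}=\sum_{t<T}\sum_{i\ne j}H_{ij}\,v_{t+1,i}\cdot v_{t,j}+\sum_i(d_i-A_{ii})\beta_i.\]
Since $\tr A\lesssim d$, restoring the diagonal terms changes the mean by $O(sd)$. The polynomial $xP_tP_{t+1}$ has degree at most $2T$ and integral $1$ under $\mu$. By~\eqref{eq:cov}, the first sum therefore has mean $mn+\Op(\eta n)$. Using $d_ir_i^2=d$, we also find
\[\sum_id_i\beta_i=\sum_id_i\ln\frac{d_i}d+\frac{m+1}2\sum_i(1+\delta_i)+\frac12\sum_{t<T}\|V_t\|_F^2-mn.\]
Now use $\E_A\|V_t\|_F^2=ns+\Op(\eta n)$, $\sum_i\delta_i\prec\sqrt{n/d}$, and $d_i\ln(d_i/d)=d\delta_i+d\delta_i^2/2+\Op(d^{-1/2})$. The mean of the right side is $\frac n2+\frac d2\sum_i\delta_i^2+\Op(n\sqrt\eta)$.
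\end{proof}

\subsection{Concluding the proof of Proposition~\ref{prop:info}}\label{sec:conclude}
Let $h$ denote entropy with respect to our reference measure, so that $I(g;Y)=h(Y)-h(Y\mid g)$. We compare both terms with
\[h_0=\frac n2\ln(2\pi ed)+\frac{n(m+s)}2\ln(2\pi e).\]

The diagonal of $A$ has entropy $O(d\ell)$. By regularity, each $d_i$ is an integer variable with mean $d$ and variance at most $d$. Its entropy is thus at most $\frac12\ln(2\pi e(d+\frac1{12}))$. Next,
\[h(V_0,\dots,V_T)\le\frac{n(m+s)}2\ln2\pi+\frac12\sum_{t\le T}\E\|V_t\|_F^2.\]
Here $\E\|V_t\|_F^2=ns+\Op(\eta n)$, since atypical networks contribute $O(n^{-20}nsd^T)$. By subadditivity, $h(Y)\le h_0+\Op(\eta n)$.

For the conditional entropy, note that
\[p_{ij}(e^{\theta_{ij}}-1)-w_{ij}+\bar w_{ij}=p_{ij}\Big(\frac{d_id_j}{d^2}\rho_{ij}-1\Big)+p_{ij}^2e^{\theta_{ij}}(1-e^{-\sigma_{ij}^2/2}).\]
On the events of Lemmas~\ref{lem:graph} and~\ref{lem:traj}, the last terms sum to $\Op(sd)$. Also $m\sum_i\ln(d_i/d)\le m\sum_i\delta_i\prec\eta n$. Lemmas~\ref{lem:fourier} and~\ref{lem:integral} then give
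\begin{align*}
\ln f_g(Y)\le{}&\ln\phi_1(V_0)+\frac{mn}2\ln d+\frac{n(m+1)}2\ln\frac e{2\pi d}-\sum_{i<j}A_{ij}\theta_{ij}\\
&+\sum_{i<j}p_{ij}\Big(\frac{d_id_j}{d^2}\rho_{ij}-1\Big)+\ell^C\Big(\eta n+d^{-2}\sum_i\|\Gamma_i\|_F^2\Big).
\end{align*}
The exceptional events have probability $O(n^{-20})$, and always $\ln f_g\le nm\ln(\sqrt n/\varepsilon)\le n^2$. Given a typical $A$, the last term above is nonnegative, and the others have $L^2$ norm $O(n^3)$. So we may ignore the exceptional events when taking expectations, at a cost of $o(1)$.

We have $\E\ln\phi_1(V_0)=-\frac{ns}2\ln(2\pi e)$ and $\E[d\delta_i^2]=1+O(d/n)$. Lemma~\ref{lem:moments} now yields
\begin{align*}
-h(Y\mid g)&\le-\frac{ns}2\ln(2\pi e)+\frac{mn}2\ln d+\frac{n(m+1)}2\ln\frac e{2\pi d}-n(m+1)+\Op(n\sqrt\eta)\\
&=-h_0+\Op(n\sqrt\eta).
\end{align*}
Adding the two entropy bounds proves the proposition.\qed

\section{Discussion}\label{sec:disc}
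Snapshots reveal the partition in two ways. They can expose the dominant eigenvectors of the dynamics, at a cost of about $n/d^T$ samples. They can also expose the local connections of the network, at a cost of about $d$ samples. Theorem~\ref{thm:lower} shows that for regular models there is no substantially cheaper way. For $d\ll n^{1/(T+1)}$, learning even a constant fraction of the partition is therefore nearly as costly as fitting the network's two-step connections.

Our results are sharper than those of~\cite{SST}, but they cover fewer models. We have not treated general polynomial filters, vanishing contrast, or growing $k$ and $T$, and the lower bound uses equal expected degrees. The correct power of $\ln n$ is open. It is also open whether a polynomial-time algorithm can succeed with $d\,n^{o(1)}$ snapshots when $d=n^\alpha$ and $\alpha<1/(T+1)$.

\appendix
\section{Omitted proofs}

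\subsection{Proof of Lemma~\ref{lem:conc}}
Chernoff's inequality gives $d_i\asymp d$. For independent edges with $\max p_{ij}\lesssim d/n$ and $d\ge\ell$, \cite[Theorem 5.2]{LR} gives $\|A-\E A\|\lesssim\sqrt d$ with probability $1-n^{-20}$. Loops change this norm by at most one. Hence $\|L-D^{-1/2}(\E A)D^{-1/2}\|\lesssim d^{-1/2}$. Applying $A-\E A$ to the all-ones vector gives $\sum_i(d_i-\E d_i)^2\lesssim nd$. Consequently,
\[\|D^{-1/2}(\E A)D^{-1/2}-\cL\|_F^2\lesssim\frac1{nd^2}\sum_i(d_i-\E d_i)^2\lesssim\frac1d.\]
The eigenvalue bounds follow from Weyl's inequality.\qed

\subsection{Proof of Lemma~\ref{lem:graph}}
Property (G1) follows from Bernstein's inequality. For the sum over the neighbors of $i$, first condition on row $i$. Then $\sum_{j\ne i}A_{ij}(d_j-d)$ has mean $O(d)$ and variance $O(d^2)$, and each remaining edge enters it with weight at most two. Property (G2) is Lemma~\ref{lem:conc}.

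For (G3), let $N_\nu(i,j)$ count the non-backtracking walks of length $\nu$ from $i$ to $j$, that is, the walks with $i_{t+1}\ne i_{t-1}$ throughout. We first show that very likely
\begin{equation}\label{eq:nb}
N_\nu(i,j)\prec1+d^\nu/n\qquad(1\le\nu\le2T).
\end{equation}
Expand $\E N_\nu(i,j)^{\lceil\ell\rceil}$ and sum over one walk at a time. Call a node or edge new if it occurs in no earlier walk, with $i$ and $j$ never counted as new. There are $\Op(n^x)$ walks with $x$ new nodes, and $x\le\nu-1$.

If $x\ge1$, such a walk has at least $x+1$ new edges. These are the edges by which the new nodes are first reached, and the edge taken immediately after the last new node is first reached. Each walk thus contributes a factor
\[\Op\Big(1+\sum_{x=1}^{\nu-1}n^x(d/n)^{x+1}\Big)=\Op(1+d^\nu/n).\]
Markov's inequality and a union bound give~\eqref{eq:nb}.

For $t\le2T$, we have $(H^t)_{ij}=d^{t/2}\sqrt{d_i/d_j}\,((D^{-1}A)^t)_{ij}$. Lift the random walk $D^{-1}A$ to the tree of non-backtracking walks from $i$, whose nodes inherit their degrees from the network. To be at a given tree node of depth $\nu$ at time $t$, the walk must take $(t+\nu)/2$ steps toward it. This has probability $O(d^{-(t+\nu)/2})$. By~\eqref{eq:nb} and $N_1=A$, the tree nodes other than the root contribute to $(H^t)_{ij}$ at most
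\[C\sum_{\nu=1}^{2T}d^{-\nu/2}N_\nu(i,j)\prec A_{ij}/\sqrt d+\kappa.\]

The root contributes only if $i=j$ and $t$ is even. The depth profile of a returning walk is a Dyck path, and there are $\int x^t\,d\mu$ such paths. By (G1), every tree node $x$ satisfies
\[\sum_{y\text{ child of }x}\frac1{d_xd_y}=\frac{1+\Op(1/d)}d.\]
Decompose a Dyck path at its first return and use induction. From any starting node, the walk follows a given Dyck path of length $t$ with probability $d^{-t/2}(1+\Op(1/d))$. This proves (G3) for monomials, and hence in general.\qed

\subsection{Proof of Lemma~\ref{lem:inv}}
Let $\tau=e^{-4\ell^2}$ and $\nu=\lceil n/\ell^3\rceil$. Call $x\ne0$ \emph{spread} if at least $2\nu$ of its entries have modulus at least $\tau\|x\|_\infty$. Let $M$ be $A$ or a principal submatrix of order $n-1$, and let $S$ be a fixed set of at least $n/2$ of its rows. We first show that very likely
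\begin{equation}\label{eq:spread}
\text{every $x$ with $\|(Mx)_S\|_\infty<\tau\|x\|_\infty$ is spread.}
\end{equation}

Let $x$ be a vector that is not spread, with ordered moduli $1=x_1^*\ge x_2^*\ge\cdots$. Since $n^{-2\log_2n}\ge e^{-3\ell^2}>\tau$, there is a first power of two $j<2\nu$ with $x_{2j}^*\le n^{-2}x_j^*$. It satisfies $x_j^*\ge e^{-3\ell^2}$. Keep the $2j$ largest entries of $x$ and round them to multiples of $\tau$. The resulting vector $y$ has $\|x-y\|_\infty\le n^{-2}x_j^*$ and belongs to a fixed set of size $e^{Cj\ell^2}$.

For fixed $y$, the variables $(My)_i$, with $i\in S$ outside the support of $y$, are independent. Each has modulus at least $y_j^*/2$ with probability at least $c\min\{jd/n,1\}$. To see this, select the $\min\{j,\lfloor n/d\rfloor\}$ largest entries of $y$ and condition on the rest of row $i$. If the rest contributes at least $y_j^*/2$ in modulus, require no edge to the selected nodes. Otherwise require exactly one.

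The probability that all these rows fail is at most $e^{-c\min\{jd,n\}}$. This survives a union bound over $y$ and $j$, as $j\ell^2=o(\min\{jd,n\})$. A successful row has $|(Mx)_i|\ge y_j^*/2-x_j^*/n\ge\tau$, which proves~\eqref{eq:spread}.

We also use the following case of the Kolmogorov--Rogozin inequality~\cite{Rog}. Let the $a_j$ be independent Bernoulli variables with means $\asymp d/n=o(1)$, and suppose that $\nu$ of the $|z_j|$ exceed $\lambda$. Then $a\cdot z$ lies in any given interval of length $\lambda$ with probability $O(\pi_0)$, where $\pi_0=(\nu d/n)^{-1/2}$.

Let $\mathcal E_i$ be the event that some $x$ has $x_i=-1$, $|x|\le\tau^{-2}$, and $|Ax|\le\tau^8$. If $\sigma_{\min}(A)\le\tau^{10}$ and~\eqref{eq:spread} holds for $A$, then a least singular vector is spread. At least $2\nu$ of the $\mathcal E_i$ then occur. By Markov's inequality, it suffices to show that $\max_i\mathbb P(\mathcal E_i)=o(\ell^{-3})$.

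Let $M$ be $A$ without row and column $i$, and let $a$ be column $i$ without $A_{ii}$. Fix a set $S$ containing all but $\nu$ indices of $M$. Condition on $A_{ii}$ and on an $M$ satisfying~\eqref{eq:spread} for this $S$. On $\mathcal E_i$ there is a vector $y$ with
\[|y|\le\tau^{-2},\qquad|My-a|\le\tau^8,\qquad|a\cdot y-A_{ii}|\le\tau^8.\]

Suppose first that $\sigma_{\min}(M)\le\tau^5$, and fix a unit vector $z$ with $|Mz|\le\tau^5$. It is spread, so $2\nu$ of its entries exceed $\tau^2$ in modulus. On $\mathcal E_i$ we have $|a\cdot z|\le\tau^8+\tau^3$, which has probability $O(\pi_0)$.

Otherwise, $\mathcal E_i$ implies $|a^\top M^{-1}a-A_{ii}|\le\tau^2$. Obtain $a'$ from $a$ by resampling the entries outside $S$. By Jensen's inequality, the squared probability of this bound is at most the probability that it holds for both $a$ and $a'$. In that case
\[|(a+a')\cdot z|\le2\tau^2,\qquad z=M^{-1}(a-a').\]
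We have $a\ne a'$ except with probability $e^{-c\nu d/n}$. Then $\|z\|_\infty\ge1/n$ and $(Mz)_S=0$. By~\eqref{eq:spread}, at least $\nu$ entries of $z_S$ have modulus at least $\tau/n$. Given the entries outside $S$, the vector $z$ is fixed, and $(a+a')\cdot z$ equals $2a_S\cdot z_S$ plus a constant. The last display therefore has probability $O(\pi_0)$.

In both cases $\mathbb P(\mathcal E_i)\lesssim\sqrt{\pi_0}\le(\ell^3/d)^{1/4}$. This is $o(\ell^{-3})$ for $K\ge16$, because $d\ge\ell^K$.\qed

\begin{thebibliography}{99}\small
\bibitem{AKK} S. Arora, D. Karger, and M. Karpinski, \emph{Polynomial time approximation schemes for dense instances of NP-hard problems}, J. Comput. System Sci., 58 (1999).
\bibitem{BE} D. Bakry and M. \'Emery, \emph{Diffusions hypercontractives}, S\'eminaire de Probabilit\'es XIX, 1985.
\bibitem{BH} A. Barvinok and J. A. Hartigan, \emph{Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes}, Adv. Appl. Math., 45 (2010).
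\bibitem{BR} A. Basak and M. Rudelson, \emph{Sharp transition of the invertibility of the adjacency matrices of sparse random graphs}, Probab. Theory Related Fields, 180 (2021).
\bibitem{Bec} L. Becchetti, A. Clementi, E. Natale, F. Pasquale, and L. Trevisan, \emph{Find your place: Simple distributed algorithms for community detection}, SIAM J. Comput., 49 (2020).
\bibitem{BRS} Q. Berthet, P. Rigollet, and P. Srivastava, \emph{Exact recovery in the Ising blockmodel}, Ann. Statist., 47 (2019).
\bibitem{CTV} K. Costello, T. Tao, and V. Vu, \emph{Random symmetric matrices are almost surely nonsingular}, Duke Math. J., 135 (2006).
\bibitem{DW} A. Davison and O. G. Ward, \emph{Information-theoretic limits of exact community recovery from aggregated relational data}, arXiv:2612.10942, 2026.
\bibitem{KL} V. Koltchinskii and K. Lounici, \emph{Concentration inequalities and moment bounds for sample covariance operators}, Bernoulli, 23 (2017).
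\bibitem{LR} J. Lei and A. Rinaldo, \emph{Consistency of spectral clustering in stochastic block models}, Ann. Statist., 43 (2015).
\bibitem{MW} B. D. McKay and N. C. Wormald, \emph{Asymptotic enumeration by degree sequence of graphs of high degree}, European J. Combin., 11 (1990).
\bibitem{Pre} A. Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged), 34 (1973).
\bibitem{Rod} T. M. Roddenberry, M. T. Schaub, H.-T. Wai, and S. Segarra, \emph{Exact blind community detection from signals on multiple graphs}, IEEE Trans. Signal Process., 68 (2020).
\bibitem{Rog} B. A. Rogozin, \emph{An estimate for concentration functions}, Theory Probab. Appl., 6 (1961).
\bibitem{RV} M. Rudelson and R. Vershynin, \emph{Hanson--Wright inequality and sub-Gaussian concentration}, Electron. Commun. Probab., 18 (2013).
\bibitem{SST} M. T. Schaub, S. Segarra, and J. N. Tsitsiklis, \emph{Blind identification of stochastic block models from dynamical observations}, SIAM J. Math. Data Sci., 2 (2020); arXiv:1905.09107.
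\bibitem{SER} M. Simchowitz, A. El Alaoui, and B. Recht, \emph{Tight query complexity lower bounds for PCA via finite sample deformed Wigner law}, STOC, 2018.
\bibitem{Sod} S. Sodin, \emph{Random matrices, nonbacktracking walks, and orthogonal polynomials}, J. Math. Phys., 48 (2007).
\bibitem{Ver} R. Vershynin, \emph{Invertibility of symmetric random matrices}, Random Structures Algorithms, 44 (2014).
\bibitem{Wai} H.-T. Wai, S. Segarra, A. E. Ozdaglar, A. Scaglione, and A. Jadbabaie, \emph{Blind community detection from low-rank excitations of a graph filter}, IEEE Trans. Signal Process., 68 (2020).
\bibitem{WWR} W. Wang, M. J. Wainwright, and K. Ramchandran, \emph{Information-theoretic bounds on model selection for Gaussian Markov random fields}, ISIT, 2010.
\bibitem{Ye} M. Ye, \emph{Exact recovery and sharp thresholds of stochastic Ising block model}, arXiv:2004.05944, 2020.
\end{thebibliography}

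\end{document}
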